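\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\square$}
\def\pr{\textsf{P}}
\def\ep{\textsf{E}}
\def\V{\mathrm{V}}
\def\R{\mathrm{R}}
\def\cF{\mathcal{F}}

\begin{document}

\title{The Pooled Bootstrap Controls the False Discovery Rate of Any Number of $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The p-values of $m$ Student's $t$ tests with sample size $n$ can be estimated by pooling the bootstrap statistics of all the tests. Liu and Shao (2014) proved that the Benjamini--Hochberg method with these p-values controls the false discovery rate (FDR) when the noise is sub-Gaussian and $\log m=o(n^{1/2})$. We ask in which direction the method errs outside this range, and show that it errs on the safe side. If the squared standardized noise is uniformly integrable and the noise laws stay away from laws on three points, the FDR is asymptotically at most $\alpha$ with no restriction on $m$. The reason is that the unconditional tail of the bootstrap $t$ statistic dominates the true tail at every threshold. The three-point exception is real, but it arises only when $\log m$ is at least of order $n$. For sub-Gaussian noise we locate a phase transition at $\log m\asymp n^{2/3}$, where the limiting FDR falls from $\alpha$ to zero along an explicit curve. Truncating the data destroys the protection: the FDR of the regularized bootstrap can tend to one when $\log m/n^{1/2}\rightarrow\infty$.
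\end{abstract}

\section{Introduction}

Let $(X_{k1},\ldots,X_{km})'$, $1\leq k\leq n$, be independent copies of a vector $(X_1,\ldots,X_m)'$ with means $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$. We test
\[
H_{0i}:\mu_i=0\quad\mbox{versus}\quad H_{1i}:\mu_i\neq0,\qquad 1\leq i\leq m,
\]
with Student's statistics $T_i=\sqrt n\bar X_i/\hat s_{ni}$. Given estimated p-values $\hat p_{(1)}\leq\cdots\leq\hat p_{(m)}$ and $0<\alpha<1$, the method of Benjamini and Hochberg (1995), or B-H method, rejects the hypotheses with the $\R$ smallest p-values, where
\[
\R=\max\{0\leq i\leq m:\ \hat p_{(i)}\leq\alpha i/m\},\qquad \hat p_{(0)}=0.
\]
If $\V$ of these hypotheses are true, the false discovery proportion is $FDP=\V/(\R\vee1)$. Its expectation is the FDR.

The null distributions of the $T_i$ are unknown and may all differ. The \emph{pooled bootstrap} estimates their average. For each $i$, draw $N\geq 1$ resamples of size $n$ with replacement from $\{X_{ki}-\bar X_i:1\leq k\leq n\}$, and let $T^*_{1i},\ldots,T^*_{Ni}$ be their $t$ statistics. All draws are independent given the data. Then put
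\begin{equation}\label{pool}
G^*_{N,m}(t)=\frac1{Nm}\sum_{k=1}^N\sum_{i=1}^mI\{|T^*_{ki}|\geq t\},\qquad \hat p_i=G^*_{N,m}(|T_i|).
\end{equation}

The theory of such calibrations has concentrated on how large $m$ can be before they become inaccurate. Fan, Hall and Yao (2007) obtained the range $\log m=o(n^{1/3})$ for the normal calibration, and $\log m=o(n^{1/2})$ for the separate bootstrap of each test with bounded noise; see also Delaigle, Hall and Jin (2011). Liu and Shao (2014) showed that the FDR under the normal calibration can tend to one beyond the first range. They proved that (\ref{pool}) gives the nominal FDR when $\log m=o(n^{1/2})$ and the noise is sub-Gaussian. They also introduced a regularized bootstrap, which reaches the same range with six moments. Chang, Shao and Zhou (2016) obtained this range for two-sample tests.

There is a pattern in the simulations of Liu and Shao (2014) that these results do not explain. The sample sizes are $30$ and $50$, and none of the four noise laws is sub-Gaussian. Yet the FDR of the pooled bootstrap is below $\alpha$ in every entry of their Tables 1 and 3. This leads to our question: \emph{when the pooled bootstrap is inaccurate, is it always conservative?}

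We show that it is, apart from one small class of noise laws. Under uniform integrability of the squared noise, the pooled bootstrap asymptotically controls the FDR and the FDP for every sequence $m=m_n$, however fast it grows. The noise may be skewed, heavy tailed, discrete and different for each test. The alternatives need not be sparse, and one resample per test is enough. The exception consists of laws that approach a law on at most three points. It matters only if $\log m\neq o(n)$, and we give a three-point law for which control does fail. For sub-Gaussian noise we also find where conservativeness begins. The FDR is exact for $\log m=o(n^{2/3})$, which is wider than the range known before, and this rate is sharp. Finally, we show that the regularized bootstrap has no such protection.

The pooling of resampled statistics goes back at least to Reiner, Yekutieli and Benjamini (2003). Fan, Hall and Yao (2007, Theorem 4.1) bounded the fluctuation of the pooled bootstrap around its expectation. Our task is to compare that expectation with the truth. Armstrong (2022) showed that p-values which are valid on average suffice for asymptotic FDR control. Barber and Samworth (2025) and Ignatiadis and Roquain (2026) obtained finite-sample FDR bounds, for any $m$, by pooling permutation or sign-flip statistics. Their results need an exact invariance of the null laws, which a skewed one-sample problem lacks. The scale $t\asymp n^{1/3}$ behind our phase transition is familiar from the relative error of a single bootstrap distribution; see Hall (1990) and Jing, Feuerverger and Robinson (1994). It is also known that the unconditional large deviation rate of the bootstrap empirical measure is at most the rate in Sanov's theorem (Chaganty, 1997; Trashorras and Wintenberger, 2014). That comparison allows a factor $e^{o(n)}$. We can allow only $1+o(1)$, uniformly over all thresholds and over the noise laws.

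Section 2.1 contains the results for arbitrary $m$, and Section 2.2 the phase transition. Section 3 treats the regularized bootstrap and Section 4 dependent tests. The proofs are in Section 5.

\section{Main results}

\subsection{FDR control in every dimension}

Let $\mathcal H_0=\{i:\mu_i=0\}$, $m_0=\mathrm{Card}(\mathcal H_0)$ and $m_1=m-m_0$. Limits are taken as $n\rightarrow\infty$, and $m$, $N$ and the laws of the $X_i$ may depend on $n$. In a $t$ statistic we read $0/0$ as $0$ and $a/0$ as $\pm\infty$ for $a\neq0$. We write $FDP_B$ and $FDR_B$ for the B-H method with the p-values (\ref{pool}).

The laws $F_i$ of $Y_i=(X_i-\mu_i)/\sigma_i$ belong to a fixed family $\cF$ of laws with mean zero and variance one. We use two conditions.
\begin{itemize}
\item[{\bf (C1).}] $\sup_{F\in\cF}\ep_FY^2I\{|Y|>M\}\rightarrow0$ as $M\rightarrow\infty$.
\item[{\bf (C2).}] Every law in the weak closure of $\cF$ has at least four support points.
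\end{itemize}
A bounded moment of any order above two gives (C1). Uniformly bounded densities give (C2). Both hold for any finite family of laws with at least four support points each. Some condition like (C1) is needed for any inference on means (Bahadur and Savage, 1956). We also use the signal condition of Liu and Shao (2014),
\begin{equation}\label{sig}
d_m:=\mathrm{Card}\big\{i:|\mu_i/\sigma_i|\geq4\sqrt{\log m/n}\big\}\rightarrow\infty .
\end{equation}

\begin{theorem}\label{th1}
Suppose $X_1,\ldots,X_m$ are independent and (C1) holds. Assume either (C2) or $\log m=o(n)$. Let $\varepsilon>0$.
\begin{itemize}
\item[(i).] There is a constant $C_\varepsilon$ such that, for all large $n$ and all $b>0$,
\[
\pr\big(\V>(\alpha+\varepsilon)\R+b\big)\leq C_\varepsilon/b .
\]
\item[(ii).] If (\ref{sig}) holds, then $\pr(FDP_B>\alpha+\varepsilon)\rightarrow0$ and $\limsup FDR_B\leq\alpha$.
\end{itemize}
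\end{theorem}

Under (C2), the sample size required in (i) depends only on $\varepsilon$ and $\cF$. It does not depend on $m$, $N$ or the means. Condition (\ref{sig}) serves only to make the allowance $b$ negligible.

Theorem \ref{th1} rests on a statement about a single test. Let $T$ be the $t$ statistic of a sample of size $n$ from $F\in\cF$, and let $T^*$ be that of a resample from the centered sample. Put
\[
G_F(t)=\pr(|T|\geq t),\qquad \bar G_F(t)=\pr(|T^*|\geq t).
\]
The second probability is unconditional: it averages over both the sample and the resample.

\begin{theorem}\label{th2}
Suppose (C1) holds.
\begin{itemize}
\item[(i).] $\bar G_F(t)\geq(1-o(1))G_F(t)$ uniformly in $F\in\cF$ and $0\leq t\leq o(\sqrt n)$.
\item[(ii).] Under (C2), for each $\varepsilon>0$ there is $c>0$ such that, for all large $n$, $\bar G_F(t)\geq e^{cn}G_F(t)$ for all $F\in\cF$ and $\varepsilon\sqrt n\leq t\leq\infty$.
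\end{itemize}
Hence, under (C1) and (C2), the bound in (i) holds uniformly in $0\leq t\leq\infty$.
\end{theorem}

The two parts have different causes. For $t=o(\sqrt n)$, the conditional bootstrap tail has essentially no downward bias on the logarithmic scale. Pooling averages on the original scale, so convexity pushes the estimate upward. For larger $t$, the bootstrap can reach a rare event in two stages, first through the sample and then through the resample. This is strictly cheaper than one stage unless a certain function $\exp(\mbox{quadratic})$ agrees with a linear function on the support of $F$. Such agreement is possible at three points but not at four. The next result shows that the resulting exception is not an artifact of the proof.

\begin{proposition}\label{pr1}
There is a standardized law $F$ on three points with the following property. For each $\alpha\in(0,1)$ there are $m=m_n$ with $\log m=O(n)$ and independent $X_1,\ldots,X_m$ such that all $F_i=F$, (\ref{sig}) holds, and $\liminf FDR_B>\alpha$ for every choice of $N$.
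\end{proposition}

\subsection{Phase transition}

For light tails we can measure the conservativeness exactly.
\begin{itemize}
\item[{\bf (C3).}] $\sup_{F\in\cF}\ep_Fe^{c_0Y^2}<\infty$ for some $c_0>0$.
\end{itemize}
With $\kappa=\ep_FY^3$, put
\[
\psi_\kappa(y)=y^3-\tfrac32\kappa y^2-3y+\tfrac12\kappa,\qquad v_F^2=\ep_F\psi_\kappa(Y)^2 .
\]
Thus $v_F^2$ is the asymptotic variance of the sample skewness.

\begin{theorem}\label{th3}
Under (C3), uniformly in $F\in\cF$ and $0\leq t\leq o(\sqrt n)$,
\[
\log\frac{\bar G_F(t)}{G_F(t)}=(v_F^2+o(1))\frac{t^6}{18n^2}+o(1).
\]
\end{theorem}

\begin{corollary}\label{co1}
Suppose $X_1,\ldots,X_m$ are independent, and (C3) and (\ref{sig}) hold.
\begin{itemize}
\item[(i).] If $\log m=o(n^{2/3})$ and $m_1\leq m^\eta$ for some $\eta<1$, then $FDR_B\rightarrow\alpha$.
\item[(ii).] If $\log m/n^{2/3}\rightarrow c\in(0,\infty)$, $\log m_1=o(\log m)$ and $v_{F_i}=v$ for all $i\in\mathcal H_0$, then
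\[
FDR_B\rightarrow\alpha\exp(-4v^2c^3/9).
\]
\item[(iii).] If $\log m/n^{2/3}\rightarrow\infty$, $m_1\leq m^\eta$ for some $\eta<1$ and (C2) holds, then $FDR_B\rightarrow0$.
\end{itemize}
In each case $FDP_B$ has the same limit in probability.
\end{corollary}

For normal noise $v^2=6$, and the limit in (ii) is $\alpha e^{-8c^3/3}$. The normal calibration has its transition at $n^{1/3}$, where skewness drives the FDR up to one. The pooled bootstrap has its transition at $n^{2/3}$, where the error in the estimated skewness drives the FDR down to zero.

\medskip\noindent{\bf Remark.} {\em Power.} Under (C3), with $m\rightarrow\infty$ and $\log m=o(n)$, Theorem \ref{th3} and (\ref{log}) below give $\ep\, mG^*_{N,m}(\sqrt{(2+\varepsilon)\log m})\rightarrow0$. So, with probability tending to one, every hypothesis with $|T_i|\geq\sqrt{(2+\varepsilon)\log m}$ is rejected, also beyond the transition. For heavy tails the loss of power can be serious, as Liu and Shao (2014) observed. Theorem \ref{th1} concerns validity only.

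\section{Regularized bootstrap beyond $n^{1/2}$}

The regularized bootstrap of Liu and Shao (2014) keeps the statistics $T_i$. It computes $G^*_{N,m}$ from the truncated data $X_{ki}I\{|X_{ki}|\leq\lambda_{ni}\}$, where
\begin{equation}\label{lam}
c_1(n/\log m)^{1/6}\leq\lambda_{ni}\leq c_2(n/\log m)^{1/6}.
\end{equation}
Their Theorem 3.1 gives $FDR_{RB}\rightarrow\alpha$ when $\log m=o(n^{1/2})$, provided the $X_i$ are independent with bounded sixth moments and variances bounded away from zero, (\ref{sig}) holds, and $m_1\leq m^\eta$ for some $\eta<1$.

\begin{theorem}\label{th4}
Fix $0<c_1\leq c_2$. Let $\log m/n^{1/2}\rightarrow\infty$ and $\log m=O(n^{2/3})$. There are $X_1,\ldots,X_m$ satisfying all the other conditions just listed such that $FDR_{RB}\rightarrow1$ for all $\lambda_{ni}$ in (\ref{lam}) and every choice of $N$.
\end{theorem}

So their range is sharp. For the same data, Theorem \ref{th1} gives $\limsup FDR_B\leq\alpha$. The large observations that truncation removes carry skewness which the calibration needs.

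\section{FDR control under dependence}

Theorem \ref{th2} involves only marginal laws, so Theorem \ref{th1} extends to local dependence. No bound on the correlations is required.

\begin{theorem}\label{th5}
In Theorem \ref{th1}, replace independence by the assumption that for each $i$ there are at most $s_m$ indices $j$, including $i$, for which $X_i$ and $X_j$ are dependent. Then (i) holds with the bound $C_\varepsilon s_m/b$. Part (ii) holds if $d_m/s_m\rightarrow\infty$ and $\log s_m=o(n)$.
\end{theorem}

\section{Proof of Main Results}

We prove uniform statements along arbitrary sequences of laws $F$ and thresholds $t$, and pass to subsequences freely. In arguments about a single test, $Y_1,\ldots,Y_n$ denotes a sample from $F$. The positive constants $c,C$ may change from line to line.

Under (C1), Lindeberg's theorem and the weak law of large numbers show that $T$ is asymptotically $N(0,1)$. The centered empirical law satisfies Lindeberg's condition in probability, so the same is true of $T^*$. This proves Theorems \ref{th2}(i) and \ref{th3} for bounded $t$. In the first three lemmas, $t\rightarrow\infty$ and $t=o(\sqrt n)$. Put
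\[
x=t\sqrt{n/(n-1+t^2)}\sim t,\qquad u=x/\sqrt n\rightarrow0 .
\]
For complex $\theta,\lambda$ with $\mathrm{Re}\,\lambda>0$, define
\[
M(\theta,\lambda)=\ep e^{\theta uY-\lambda u^2Y^2/2},\qquad k=u^{-2}\log M,\qquad k_0=(\theta^2-\lambda)/2,
\]
and $g(y)=e^{\theta y-\lambda y^2/2}-1-\theta y$. Locally uniformly in $(\theta,\lambda)$, for all real $y$,
\begin{equation}\label{g}
|g(y)|\leq C\min(y^2,|y|),\qquad |g(y)-k_0y^2|\leq Cy^2\min(1,|y|).
\end{equation}
Let $U_r$ be the closed polydisc of radius $r$ about $(1,1)$, and let $\|\cdot\|$ be the supremum norm on $U_{1/4}$.

\begin{lemma}\label{le1}
Let $k,k'$ be analytic on $U_{1/4}$, real at real points, and close enough to $k_0$ in $\|\cdot\|$. Then $\theta^2/(2\lambda)-k$ has a unique real stationary point $z(k)$ near $(1,1)$. Its value $J(k)$ there satisfies $J(k_0)=1/2$, and
\[
|z(k')-z(k)|\leq C\|k'-k\|,\qquad |J(k')-J(k)+(k'-k)(z(k))|\leq C\|k'-k\|^2 .
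\]
\end{lemma}

\noindent{\bf Proof.} For $k=k_0$ the point $(1,1)$ is stationary and the Hessian has determinant $-1$. Cauchy's estimates and the inverse function theorem give $z(k)$ and the first bound. The function $\theta^2/(2\lambda)-k'$ is stationary at $z(k')$, so its values at $z(k')$ and $z(k)$ differ by $O(|z(k')-z(k)|^2)$. This is the second bound. \qed

\medskip
The next lemma is a saddlepoint approximation of the kind studied by Jing, Shao and Zhou (2004) and Borovkov (2025). The tangent half-plane and the truncation in its proof follow Shao (1997). We need a version that applies to empirical laws containing outliers. Write $f(y)=y^2\min(1,u|y|)$.

\begin{lemma}\label{le2}
Consider any sequence of laws, not necessarily in $\cF$, and put $\pi(k)=e^{-x^2J(k)}/(x\sqrt{2\pi})$.

(i). If $\|k-k_0\|\rightarrow0$, then $\pr(T>t)\geq(1+o(1))\pi(k)$.

(ii). If $\ep Y=0$, $\ep Y^2\rightarrow1$ and $\ep f(Y)\rightarrow0$, then $k\rightarrow k_0$ locally uniformly and $\pr(T\geq t)\sim\pi(k)$.
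\end{lemma}

\noindent{\bf Proof.} Let $A=x^{-2}\sum_juY_j$ and $B=x^{-2}\sum_ju^2Y_j^2$. Then
\[
\{A>\sqrt B\}\subset\{T>t\}\subset\{T\geq t\}\subset\{A\geq\sqrt B\}.
\]
Take $(\theta,\lambda)=z(k)$ and $a=\theta/\lambda\rightarrow1$. Let $\tilde\pr$ have density $\exp\{x^2(\theta A-\lambda B/2-k(\theta,\lambda))\}$. Stationarity says that $\tilde\ep A=a$ and $\tilde\ep B=a^2$. So $L=x^2(aA-B/2-a^2/2)$ is a centered i.i.d. sum under $\tilde\pr$, and
\[
d\pr/d\tilde\pr=\exp(-x^2J(k)-\lambda L).
\]
For $j\geq2$ the $j$th cumulant of $L$ is $x^2(a\partial_\theta+\partial_\lambda)^jk$. Thus $L$ has variance $(1+o(1))x^2$ and fourth cumulant $o(x^2)$. The fourth central moments of its summands add up to $o(x^2)+O(x^4/n)=o(x^2)$. By the Cauchy--Schwarz inequality, so do the third absolute central moments. The Berry--Esseen error for $L$ is therefore $o(1/x)$, and
\[
\tilde\ep[e^{-\lambda L};L>0]=\int_0^\infty\lambda e^{-\lambda y}\tilde\pr(0<L\leq y)\,dy\sim\frac1{x\sqrt{2\pi}} .
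\]
Since $L>0$ implies $A>\sqrt B$, this proves (i).

In (ii), the convergence of $k$ follows from (\ref{g}). We first remove the event $B>16$. The number $S$ of indices with $uY_j>1$ is binomial with mean $o(x^2)$, so $\pr(S>x^2/4)\leq e^{-x^2}\ep e^{4S}=e^{-x^2+o(x^2)}$. If $S\leq x^2/4$, these indices contribute at most $\sqrt B/2$ to $A$, by the Cauchy--Schwarz inequality. Then $A\geq\sqrt B>4$ forces $\sum_juY_jI\{uY_j\leq1\}\geq2x^2$. Since $e^y\leq1+y+y^2$ for $y\leq1$, this also has probability at most $e^{-x^2+o(x^2)}=o(\pi(k))$.

On $\{A\geq\sqrt B\}$ we have $L\geq-\Gamma$, where $\Gamma=x^2(\sqrt B-a)^2/2$. It remains to show that
\begin{equation}\label{curv}
\tilde\ep[e^{-\lambda L};-\Gamma\leq L\leq0,\ B\leq16]=o(1/x).
\end{equation}
Put $W=x(B-a^2)$. A further tilt by $e^{sW}$ replaces $\lambda$ by $\lambda-2s/x$, which stays in $[0.1,4]$ for $-x\leq s\leq0.4x$. There $\partial_\lambda^2k\rightarrow0$ and the cumulant bounds above hold uniformly. So for some $\epsilon_n\rightarrow0$, all such $s$ and all $y\geq0$,
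\begin{equation}\label{conc}
\tilde\ep[e^{sW};-y\leq L\leq0]\leq e^{\epsilon_ns^2}(y+\epsilon_n)/x .
\end{equation}
Also,
\[
\Gamma=\frac{W^2}{2(\sqrt B+a)^2}=\frac{x|W|}2\,\frac{|\sqrt B-a|}{\sqrt B+a}.
\]
For large $n$ and $B\leq16$, this gives $\lambda\Gamma\leq\min(W^2,0.31xW)$ if $W\geq0$, and $\lambda\Gamma\leq\min(W^2,0.51x|W|)$ if $W<0$.

Fix $\eta>0$ and $K\geq2$. By (\ref{conc}) with $s=0$, the event $|W|<\eta$ contributes at most $e^{\eta^2}(2\eta^2+\epsilon_n)/x$ to (\ref{curv}). Split the rest into shells $w\leq\pm W<1.1w$ with $w=\eta(1.1)^j$, $j\geq0$. Take $s=\min(Kw,0.4x)$ on a positive shell and $s=-\min(Kw,x)$ on a negative one. On the shell, $\lambda\Gamma\leq\frac78|s|w$ and $sW\geq|s|w$. Since $s^2\leq K|s|w$, (\ref{conc}) bounds its contribution by
\[
e^{-|s|w/8+\epsilon_ns^2}(|s|w+1)/x\leq Cx^{-1}\exp\{-\min(Kw^2,0.4xw)/10\}.
\]
Sum over $j$, and let $n\rightarrow\infty$, $K\rightarrow\infty$ and $\eta\rightarrow0$ in this order. This proves (\ref{curv}). \qed

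\medskip
Under (C1), Lemma \ref{le2} applies to $Y$ and $-Y$. Hence
\begin{equation}\label{log}
\log G_F(t)\sim-t^2/2\quad\mbox{and}\quad G_F(t+)\sim G_F(t).
\end{equation}
The second relation also holds for bounded $t$.

Let $\hat k$ be the function $k$ of the empirical law of $Y_1-\bar Y,\ldots,Y_n-\bar Y$. Define
\[
e_n(\theta,\lambda)=x^{-2}\sum_{j=1}^n\{g(uY_j)-\ep g(uY)\},\qquad \rho=\sup_{U_{1/2}}|e_n|+|\bar Y|,
\]
\begin{equation}\label{delta}
\Delta(\theta,\lambda)=e_n/M+u\bar Y\{\lambda\partial_\theta k+\theta u^{-2}(M^{-1}-1)\},\qquad \Xi=x^2\Delta(z(k)).
\end{equation}

\begin{lemma}\label{le3}
Under (C1), we have $\ep\Xi=0$, $|\Xi|\leq Cx^2\rho$ and $x^2\ep\rho^2\rightarrow0$. If $\rho$ is below a small constant, then
\[
\|\hat k-k\|\leq C\rho\quad\mbox{and}\quad \big|\log\{\pi(\hat k)/\pi(k)\}-\Xi\big|\leq Cx^2\rho^2 .
\]
\end{lemma}

\noindent{\bf Proof.} The expression in braces in (\ref{delta}) is bounded and nonrandom, which gives the first two claims. By (\ref{g}), $x^2\ep|e_n|^2\leq C\ep f(Y)\rightarrow0$ uniformly on $U_{3/4}$. Cauchy's formula bounds $\sup_{U_{1/2}}|e_n|$ by a constant times the average of $|e_n|$ over the torus of radius $3/4$. As $x^2\ep\bar Y^2=u^2$, we get $x^2\ep\rho^2\rightarrow0$.

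With $d=u\bar Y$ and $\theta'=\theta+\lambda d$, expanding the square gives the identity
\[
u^2\hat k(\theta,\lambda)=-\theta d-\lambda d^2/2+\log\{M(\theta',\lambda)+\theta'd+u^2e_n(\theta',\lambda)\}.
\]
Expand the logarithm about $M(\theta',\lambda)$, and then expand $\theta'$ about $\theta$. The right side becomes $u^2k+u^2\Delta+O(d^2+u^2\rho|d|+u^4\rho^2)$. Since $|d|\leq u\rho$, this gives $\|\hat k-k-\Delta\|\leq C\rho^2$. Now apply Lemma \ref{le1}. \qed

\begin{lemma}\label{le4}
Let $W_i(t)$, $t\in[0,\infty]$, be nonincreasing processes with values in $[0,1]$. Suppose that for each $i$, $W_i$ is independent of $W_j$ for all but at most $s$ indices $j$. Put $W=\sum_{i=1}^mW_i$. For $0<\varepsilon<1$ and $b>0$,
\[
\pr\big(|W(t)-\ep W(t)|>\varepsilon\ep W(t)+b\mbox{ for some }t\big)\leq C_\varepsilon s/b .
\]
\end{lemma}

\noindent{\bf Proof.} Let $l_j=(b/2)(1+\varepsilon/2)^j$ for $j\geq0$. By monotonicity, the supremum and the infimum of $W$ over the interval $\{t:l_j\leq\ep W(t)<l_{j+1}\}$ are sums of $[0,1]$-valued variables. Their means lie in $[l_j,l_{j+1}]$ and their variances are at most $sl_{j+1}$. Each is within $\varepsilon l_j/2$ of its mean, except with probability $Cs/(\varepsilon^2l_j)$. Similarly, the supremum over $\{t:\ep W(t)<b/2\}$ exceeds $b$ with probability at most $2s/b$. Add these bounds. \qed

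\subsection{Proof of Theorem \ref{th2}}

{\bf Part (i).} Let $\eta_n=(x^2\ep\rho^2)^{1/2}\rightarrow0$ and $\Omega=\{\rho\leq\eta_n\}$. Then $\pr(\Omega^c)\leq x^{-2}$ and
\[
|\ep[\Xi;\Omega]|=|\ep[\Xi;\Omega^c]|\leq Cx^2\ep\rho^2/\eta_n=C\eta_n .
\]
On $\Omega$, $\|\hat k-k_0\|$ is bounded by a nonrandom sequence tending to zero. So Lemma \ref{le2}(i) applies to the resample, uniformly on $\Omega$. By Lemma \ref{le3} and $e^y\geq1+y$,
\begin{align*}
\pr(T^*\geq t)&\geq(1+o(1))\pi(k)\,\ep[e^{\Xi-Cx^2\rho^2};\Omega]\\
&\geq(1+o(1))\pi(k)\{\pr(\Omega)-C\eta_n-C\eta_n^2\}\sim\pr(T\geq t).
\end{align*}
The same argument for $-Y$ treats the lower tail.

\medskip\noindent{\bf Part (ii).} It suffices to treat finite $t$, and then let $t\rightarrow\infty$. If the claim fails, there are $F_n\in\cF$ and $t=t_n\geq\varepsilon\sqrt n$ such that, along a subsequence,
\begin{equation}\label{contra}
G_{F_n}(t)>0\quad\mbox{and}\quad \bar G_{F_n}(t)\leq e^{o(n)}G_{F_n}(t).
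\end{equation}
We may assume $F_n\rightarrow F$ weakly. By (C1) and (C2), $F$ is standardized and has at least four support points. Put $\delta^2=(n-1)/(n-1+t^2)$, so that $0<\delta^2\leq1/(1+\varepsilon^2)$. Minimizing a quadratic in $1/a$ shows that, for any data,
\begin{equation}\label{ball}
|T|\geq t\iff\frac1n\sum_{j=1}^n(Y_j-a)^2\leq\delta^2a^2\quad\mbox{for some }a\neq0 .
\end{equation}
We write $D(\cdot\|\cdot)$ for relative entropy.

\medskip\noindent{\em Step 1: an upper bound for the true tail.} If (\ref{ball}) holds, then $|Y_i/a-1|\leq\delta$ for some $i$. Round $Y_i/a$ to the nearest point $1+\delta l/n$ with $l\in\{-n,\ldots,n\}$, and set $a'=Y_i/(1+\delta l/n)\neq0$. Then $|a/a'-1|\leq C\delta/n$. By the triangle inequality,
\[
\sum_{j\neq i}(Y_j/a'-1)^2<(n-1)\delta_1^2,\qquad\mbox{where }\delta_1=\delta(1+C/n).
\]
For large $n$ we have $\delta_1\leq\delta_0$, with a constant $\delta_0<1$. Sum over $i$ and $l$, and condition on $Y_i$. We obtain a nonrandom $a=a_n\neq0$ with
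\[
G_{F_n}(t)\leq6n^2\,\pr\Big(\sum_{j=1}^{n-1}(Y_j/a-1)^2<(n-1)\delta_1^2\Big).
\]
By reflection we may assume $a>0$. The last probability is positive, so $\mathrm{ess\,inf}\,(Y/a-1)^2<\delta_1^2<\ep(Y/a-1)^2$. Hence for some $\beta_n>0$ the law $\nu_n$ with density
\[
r_n(y)=\frac{d\nu_n}{dF_n}(y)\propto\exp\{-\beta_n(y/a-1)^2\}
\]
satisfies $\ep_{\nu_n}(Y/a-1)^2=\delta_1^2$. Chernoff's bound gives
\begin{equation}\label{upper}
G_{F_n}(t)\leq6n^2e^{-(n-1)K_n},\qquad K_n=D(\nu_n\|F_n).
\end{equation}

\noindent{\em Step 2: $K_n$ and $a_n$ are bounded.} By Markov's inequality, the interval $\{y:|y/a-1|\leq\delta_1/\sqrt{\delta_0}\}$ has $\nu_n$-mass at least $1-\delta_0$. Cut it into a bounded number of equal pieces. We find a piece $[y_0,y_1]$ and a constant $p\in(0,1)$ with
\[
\nu_n[y_0,y_1]\geq p,\qquad y_0\geq(1-\sqrt{\delta_0})a,\qquad y_1-y_0\leq\delta y_0/2 .
\]
The entropy inequality $\nu_n(E)\log(1/F_n(E))\leq K_n+\log2$ and Chebyshev's inequality give
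\begin{equation}\label{mass}
e^{-(K_n+\log2)/p}\leq F_n[y_0,y_1]\leq y_0^{-2}.
\end{equation}
Let $l=\lfloor pn/4\rfloor$. With probability $(\frac12+o(1))F_n[y_0,y_1]^l$, the first $l$ observations lie in $[y_0,y_1]$ and the others have a nonpositive sum. Then $\bar Y\leq y_1/4\leq y_0/2$. With conditional probability $(l/n)^n$, the resample uses only the first $l$ observations. In that case each centered resampled value is within $\delta y_0/2\leq\delta(y_0-\bar Y)$ of $y_0-\bar Y$, and $|T^*|\geq t$ by (\ref{ball}). Therefore
\[
\bar G_{F_n}(t)\geq\exp(-nK_n/4-Cn).
\]
Together with (\ref{contra}) and (\ref{upper}), this shows that $K_n$ is bounded. By (\ref{mass}), so is $a_n$. Thus the $\nu_n$ have bounded second moments, and we may assume $\nu_n\rightarrow\nu$ weakly and $a_n\rightarrow a_\infty$.

\medskip\noindent{\em Step 3: $\nu$ has no linear density with respect to $F$.} Suppose $d\nu/dF=1+\beta y$; the constant term must be $1$ because $F$ is centered. Take four support points $z_1,\ldots,z_4$ of $F$. On a short interval $E$ about $z_j$ whose endpoints are not atoms, $\nu_n(E)/F_n(E)\rightarrow\nu(E)/F(E)$. The continuous function $r_n$ takes the value $\nu_n(E)/F_n(E)$ somewhere in $E$. Shrinking $E$ slowly, we find $z_{jn}\rightarrow z_j$ with $r_n(z_{jn})\rightarrow1+\beta z_j$.

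At least three of these four limits are positive. By Lagrange interpolation, the quadratics $\log r_n$ converge to a polynomial $P$ of degree at most two. Then $e^{P(z_j)}=1+\beta z_j$ for all four $j$. By Rolle's theorem, the third derivative $2\beta^3/(1+\beta y)^3$ of $\log(1+\beta y)-P(y)$ has a zero. So $\beta=0$ and $\nu=F$. But Fatou's lemma now gives $1+a_\infty^2=\ep_\nu(Y-a_\infty)^2\leq\delta_0^2a_\infty^2$, which is impossible.

It follows that, on bounded continuous functions $\phi$, the functional $\ep_\nu\phi$ is not a linear combination of $\ep_F\phi$ and $\ep_FY\phi$. So some such $\phi$ has $\ep_F\phi=\ep_FY\phi=0$ and $\ep_\nu\phi>0$. Subtract a small positive multiple of $\tanh y-\ep_F\tanh Y$ and rescale. We obtain
\[
|\phi|\leq1/2,\qquad\ep_F\phi=0,\qquad\ep_FY\phi<0,\qquad\ep_\nu\phi>0 .
\]

\noindent{\em Step 4: a cheaper route in two stages.} Let $\nu_n'$ be $\nu_n$ conditioned on
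\[
E_n=\{y:\log r_n(y)\leq n^{1/4},\ (y/a-1)^2\leq n^{1/4}\delta_1^2\}.
\]
Since $\ep_{\nu_n}\log^+r_n\leq K_n+1$, we have $\nu_n(E_n)\rightarrow1$. By Jensen's inequality, $\ep_{\nu_n}[\log r_n;E_n^c]\geq\nu_n(E_n^c)\log\nu_n(E_n^c)=o(1)$. Hence
\[
D(\nu_n'\|F_n)\leq K_n+o(1),\qquad\ep_{\nu_n'}(Y-a)^2\leq(1+o(1))\delta^2a^2,\qquad\nu_n'\rightarrow\nu .
\]
For $0<\gamma<1/2$, put $\phi_n=\phi-\ep_{F_n}\phi$ and
\[
Q_n=(1-\gamma^2)(1+\gamma\phi_n)F_n+\gamma^2\nu_n' .
\]
We have three estimates, with constants independent of $\gamma$:
\begin{align*}
D(Q_n\|F_n)&\leq C\gamma^2,\\
D(\nu_n'\|Q_n)&\leq K_n-\gamma\ep_\nu\phi+C\gamma^2+o(1),\\
\ep_{Q_n}Y&\leq\gamma\ep_FY\phi+C\gamma^2+o(1).
\end{align*}
The first uses convexity of relative entropy. The second uses $Q_n\geq(1-\gamma^2)(1+\gamma\phi_n)F_n$. Fix $\gamma$ small. Then for some $\eta>0$ and all large $n$,
\begin{equation}\label{gain}
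D(Q_n\|F_n)+D(\nu_n'\|Q_n)\leq K_n-2\eta,\qquad\ep_{Q_n}Y\leq-2\eta .
\end{equation}

Let $q=dQ_n/dF_n$ and $w=d\nu_n'/dQ_n$, so that $|\log q|\leq Cn^{1/4}$ and $0\leq w\leq\gamma^{-2}$. Define a new law $\tilde\pr$ of the sample and the resampled indices. Draw $Y_1,\ldots,Y_n$ from $Q_n$. Then draw the uncentered resample $Y_1^*,\ldots,Y_n^*$ with weights proportional to $w(Y_j)$, or uniformly if all weights vanish. Let $\bar w=n^{-1}\sum_jw(Y_j)$ and $h(y)=(y-a)^2/(\delta a)^2$.

Each of $Y$, $\log q$, $w$, $w\log w$ and $wh$ has variance $O(\sqrt n)$ under $Q_n$. So its sample mean is within $o_{\tilde\pr}(1)$ of its expectation. On $\{\bar w\geq1/2\}$, the conditional variances of $\log w(Y_1^*)$ and $h(Y_1^*)$ are also $O(\sqrt n)$, because $w\log^2w$ is bounded and $h\leq Cn^{1/4}$ on $E_n$. Chebyshev's inequality gives $\bar Y\leq-2\eta+o_{\tilde\pr}(1)$, $n^{-1}\sum_jh(Y_j^*)\leq1+o_{\tilde\pr}(1)$ and
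\begin{align*}
\frac1n\log\frac{d\tilde\pr}{d\pr}&=\frac1n\sum_j\log q(Y_j)+\frac1n\sum_j\log\frac{w(Y_j^*)}{\bar w}\\
&=D(Q_n\|F_n)+D(\nu_n'\|Q_n)+o_{\tilde\pr}(1).
\end{align*}
Since $a$ is positive and bounded, with $\tilde\pr$-probability tending to one,
\[
\frac1n\sum_j(Y_j^*-a)^2\leq\delta^2(a+\eta)^2\leq\delta^2(a-\bar Y)^2 .
\]
This is (\ref{ball}) for the centered resample, with $a-\bar Y$ in place of $a$. By (\ref{gain}), $\bar G_{F_n}(t)\geq(1-o(1))e^{-n(K_n-\eta)}$. This contradicts (\ref{contra}) and (\ref{upper}). \qed

\subsection{Proof of Theorems \ref{th1} and \ref{th5}}

Theorem \ref{th1} is the case $s_m=1$. Put
\[
\V(t)=\sum_{i\in\mathcal H_0}I\{|T_i|\geq t\},\qquad\R(t)=\sum_{i=1}^mI\{|T_i|\geq t\},\qquad\hat\Lambda(t)=mG^*_{N,m}(t).
\]
The resampled statistics do not depend on $\mu_i$ or $\sigma_i$. Hence
\[
\Lambda(t):=\ep\V(t)=\sum_{i\in\mathcal H_0}G_{F_i}(t),\qquad\bar\Lambda(t):=\ep\hat\Lambda(t)=\sum_{i=1}^m\bar G_{F_i}(t).
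\]
If $\R\geq1$, let $\hat t$ be the smallest rejected $|T_i|$. The definition of the B-H method gives $\V=\V(\hat t)$ and $\hat\Lambda(\hat t)\leq\alpha\R$. It also gives
\begin{equation}\label{bh}
\hat\Lambda(t)\leq\alpha\R(t)\ \Longrightarrow\ \mbox{every $H_{0i}$ with $|T_i|\geq t$ is rejected}.
\end{equation}

For large $n$ we have $\Lambda(t)\leq(1+\varepsilon)\bar\Lambda(t)+1$ for all $t\in[0,\infty]$. Under (C2) this follows from Theorem \ref{th2}. If $\log m=o(n)$, use Theorem \ref{th2}(i) up to $t=2\sqrt{\log(mn)}$, where $\Lambda(t)\rightarrow0$ by (\ref{log}). Apply Lemma \ref{le4} to $\V(\cdot)$ and $\hat\Lambda(\cdot)$. Except with probability $C_\varepsilon s_m/b$, either $\R=0$ or
\begin{equation}\label{chain}
\V\leq(1+\varepsilon)\Lambda(\hat t)+b\quad\mbox{and}\quad(1-\varepsilon)\bar\Lambda(\hat t)\leq\alpha\R+b .
\end{equation}
Combining these bounds and adjusting $\varepsilon$ and $b$ proves (i), which is trivial for $b\leq C_\varepsilon$.

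For (ii), it suffices to find $r_n$ such that $r_n/s_m\rightarrow\infty$ and
\begin{equation}\label{few}
\pr(\V\geq1,\ \R<r_n)\rightarrow0,
\end{equation}
and then take $b=\varepsilon r_n$ in (i). Along subsequences there are two cases.

Suppose $\log m=o(n)$. By (\ref{log}), with probability tending to one all null $|T_i|$ are below $2\sqrt{\log m}$. Each index counted in (\ref{sig}) has $|T_i|\geq2\sqrt{\log m}$ with probability tending to one, uniformly in $i$. By Markov's inequality, with probability tending to one at least $d_m/2$ of them do. If a null hypothesis is rejected, so are all these. Thus (\ref{few}) holds with $r_n=d_m/2$.

Suppose $\log m\geq cn$, so that (C2) is in force. By (\ref{log}) and a diagonal argument, there is $\varepsilon_0>0$ with $\inf_{F\in\cF}G_F(\varepsilon_0\sqrt n)\geq e^{-cn/2}$ for large $n$. Theorem \ref{th2} then gives $\bar\Lambda(t)\geq e^{cn/2}$ for $t\leq\varepsilon_0\sqrt n$, and $\bar\Lambda(t)\geq e^{c'n}\Lambda(t)$ for larger $t$. By the union bound, the probability that some null index has $\Lambda(|T_i|)<1/n$ is at most $1/n$. Outside this event, $\V\geq1$ implies $\Lambda(\hat t)\geq1/n$, and so $\bar\Lambda(\hat t)\geq e^{c''n}$ for some $c''>0$. Use (\ref{chain}) with $\varepsilon=1/2$ and $b=e^{c''n}/4$. As $\log s_m=o(n)$, we get (\ref{few}) with $r_n=e^{c''n}/4$. \qed

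\subsection{Proof of Proposition \ref{pr1}}

The roots of $\psi_0$ are $0$ and $\pm\sqrt3$, and they carry a standardized law with positive masses. By continuity, so do the roots of $\psi_\kappa$ for a small fixed $\kappa<0$. Call this law $F_0$. Parametrize the laws $Q$ on these three points by $a=\ep_QY$ and $b=\ep_QY^2-1$. Since $\psi_\kappa$ vanishes there, $\ep_QY^3=\kappa+3a+\frac32\kappa b$. So the skewness of $Q$ is
\[
\kappa(Q)=\kappa+q(a,b)+O(|a|^3+|b|^3),\qquad q(a,b)=\tfrac32\kappa a^2-3ab-\tfrac38\kappa b^2 .
\]
Thus $F_0$ is a nondegenerate critical point of $\kappa(\cdot)$. Moreover,
\[
\beta:=\ep_{F_0}q(Y,Y^2-1)=-\tfrac38\kappa(3+\ep_{F_0}Y^4)>0 .
\]
Fix a compact convex neighborhood $\mathcal N$ of $F_0$ on which all masses are positive and $\kappa(Q)\leq\kappa/2$.

For laws $\nu,Q$ on the three points, let
\[
\zeta(\nu,Q)=\frac{\ep_\nu(Y-\ep_QY)}{\{\ep_\nu(Y-\ep_QY)^2\}^{1/2}},\qquad\Psi_\theta(Q)=\sup_\nu\{\theta\zeta(\nu,Q)-D(\nu\|Q)\}.
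\]
We have $|\zeta|\leq1$, and $\zeta$ is smooth near $\nu=Q$. So for small $|\theta|$ and $Q\in\mathcal N$, the maximizer is unique, nondegenerate and smooth in $(\theta,Q)$. Its density with respect to $Q$ is $1+\theta\tilde Y+O(\theta^2)$, where $\tilde Y$ is $Y$ standardized under $Q$. Substitution gives
\[
\Psi_\theta(Q)=\theta^2/2-\theta^3\kappa(Q)/3+\theta^4r(\theta,Q)
\]
with $r$ smooth. Let $\hat Q$ be the empirical law of $n$ draws from $Q$. Stirling's formula and Laplace's method give, uniformly on $\mathcal N$,
\begin{equation}\label{lap}
\ep\exp\{n\theta\zeta(\hat Q,Q)\}=(C_\theta(Q)+o(1))e^{n\Psi_\theta(Q)},
\end{equation}
where $C_\theta$ is positive and continuous.

Apply the implicit function theorem to $-\nabla\kappa/3+\theta\nabla r$. For small $\theta>0$ it gives a critical point $F=F_0+O(\theta)$ of $\Psi_\theta$. Let $\hat F$ and $\hat F^*$ be the empirical laws of a sample from $F$ and of its resample. Put $Z=\zeta(\hat F,F)$ and $Z^*=\zeta(\hat F^*,\hat F)$. Use (\ref{lap}) with $Q=F$, and conditionally with $Q=\hat F$. The event $\hat F\notin\mathcal N$ contributes at most $e^{n\theta-cn}\rightarrow0$. On $\mathcal N$ we have $|\Psi_\theta(Q)-\Psi_\theta(F)|\leq C\theta^3|Q-F|^2$. The central limit theorem, with uniform integrability from Hoeffding's inequality, therefore gives
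\[
\frac{\ep e^{n\theta Z^*}}{\ep e^{n\theta Z}}\rightarrow\varrho:=\ep\exp\big\{\tfrac12\xi'\nabla^2\Psi_\theta(F)\xi\big\}=1-\beta\theta^3/3+O(\theta^4).
\]
Here $\xi$ is centered normal with the covariance of $(Y,Y^2)$ under $F$. Fix $\theta$ so small that $\varrho<1$ and $\sup_{\mathcal N}\Psi_{-\theta}<\theta^2/2<\Psi_\theta(F)$. Then $\ep\cosh(n\theta Z^*)/\ep\cosh(n\theta Z)\rightarrow\varrho$ as well.

Standardize $F$, which changes neither $Z$ nor $Z^*$, and fix $\varrho'\in(\varrho,1)$. The statistics $|T|$ and $|T^*|$ are the same increasing function of $|Z|$ and $|Z^*|$. Write the two expectations of $\cosh$ as integrals of tails. For each large $n$ we find a finite $t_n$ with $\bar G_F(t_n)<\varrho'G_F(t_n)$. By Theorem \ref{th2}(i), $t_n\rightarrow\infty$, so $p_n:=G_F(t_n)\rightarrow0$. Also $p_n\geq e^{-Cn}$, because $p_n>0$ and $F$ has finite support.

Choose $\alpha<\alpha'<\min(1,\alpha/\varrho')$. Take $m_0=\lceil n/p_n\rceil$ and $m_1=\lceil n(1-\alpha')/\alpha'\rceil$. Make the nonzero means so large that (\ref{sig}) holds and the corresponding $|T_i|$ always exceed $t_n$. By Chebyshev's inequality,
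\[
\V(t_n)=n+o_\pr(n),\qquad\R(t_n)=n/\alpha'+o_\pr(n),\qquad\hat\Lambda(t_n)\leq\varrho'n+o_\pr(n).
\]
By (\ref{bh}), with probability tending to one $FDP_B\geq\V(t_n)/(\V(t_n)+m_1)$, and this ratio tends to $\alpha'$ in probability. \qed

\subsection{Proof of Theorem \ref{th3} and Corollary \ref{co1}}

Let $t\rightarrow\infty$. Since $v_F$ is unchanged by reflection, it suffices to compare upper tails. Let $\Omega$ now be the event that $|\bar Y|$, $|n^{-1}\sum_jY_j^2-1|$ and $n^{-1}\sum_jf(Y_j)$ are all at most $\sqrt u$. Under (C3), $\ep e^{cf(Y)}\leq1+Cu$. The inequalities of Chernoff and Bernstein give $\pr(\Omega^c)\leq Ce^{-cnu}=o(\pi(k))$. On $\Omega$ we have $\rho\leq C\sqrt u$ by (\ref{g}), and Lemma \ref{le2}(ii) applies uniformly to the centered empirical law. By Lemma \ref{le3},
\begin{equation}\label{ratio}
\frac{\pr(T^*\geq t)}{\pr(T\geq t)}=(1+o(1))\,\ep[e^{\Xi+O(x^2\rho^2)};\Omega]+o(1).
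\end{equation}

We claim that, for every fixed $K$,
\begin{equation}\label{rem}
\ep[e^{Kx^2\rho^2};\Omega]\rightarrow1 .
\end{equation}
Let $\chi$ be the real or imaginary part of $\{g(uY)-\ep g(uY)\}/u$. By (\ref{g}) and (C3), $\ep e^{s\chi}\leq1+s^2\ep\chi^2e^{|\chi|}\leq e^{Cu^2s^2}$ for $|s|\leq1$, uniformly on $U_{3/4}$. The corresponding part of $xe_n$ is $n^{-1/2}\sum_j\chi_j$. Cauchy's formula and Jensen's inequality then give $\ep e^{sx\rho}\leq Ce^{Cu^2s^2}$ for $0\leq s\leq c\sqrt n$. Taking $s=4Ky$ gives $\pr(x\rho\geq y)\leq Ce^{-2Ky^2}$ for $0\leq y\leq x$ and large $n$. As $x\rho\leq x$ on $\Omega$, the variables in (\ref{rem}) are uniformly integrable. They tend to one in probability, which proves the claim.

Next, Taylor's formula gives
\begin{equation}\label{kexp}
k=k_0+u\kappa(\theta^3/6-\theta\lambda/2)+O(u^2).
\end{equation}
At $z(k)=(1,1)+O(u)$, the equations $\theta/\lambda=\partial_\theta k$ and $\theta^2/\lambda^2=-2\partial_\lambda k$ yield $\lambda=1+O(u^2)$ and $\theta^2-\lambda=u\kappa+O(u^2)$. There $M=1+O(u^3)$, and the expression in braces in (\ref{delta}) is $1+O(u)$. So $\Xi$ is a sum of $n$ independent copies of a centered variable
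\begin{align*}
\xi&=u^3\{\kappa(Y^2-1)/2-(Y^3-\kappa)/3+Y\}+O(u^4(1+Y^4))\\
&=-u^3\psi_\kappa(Y)/3+O(u^4(1+Y^4)).
\end{align*}
By (\ref{g}), also $|\xi|\leq Cu(1+|Y|)$. Hence for each fixed $p$,
\[
\log\ep e^{p\Xi}=nu^6\{p^2v_F^2/18+O(u)\},\qquad nu^6\sim t^6/n^2 .
\]
In particular, $\ep[e^{p\Xi};\Omega^c]\rightarrow0$ by the Cauchy--Schwarz inequality. For any $p>1$, H\"older's inequality and (\ref{rem}) place the expectation in (\ref{ratio}) between $(1+o(1))(\ep e^{\Xi/p})^p$ and $(1+o(1))(\ep e^{p\Xi})^{1/p}$. Letting $p\downarrow1$ proves Theorem \ref{th3}.

\medskip
We turn to parts (i) and (ii) of the corollary. By (\ref{log}) and Theorem \ref{th3}, both $G_F(t)$ and $\bar G_F(t)$ equal $e^{-t^2/2}m^{o(1)}$, uniformly in $F$ and $t\leq3\sqrt{\log m}$. So the alternatives contribute a negligible part of $\bar\Lambda$, and in this range
\begin{equation}\label{lbar}
\bar\Lambda(t)\sim\sum_{i\in\mathcal H_0}G_{F_i}(t)\exp\{v_{F_i}^2t^6/(18n^2)\}.
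\end{equation}
In particular $\bar\Lambda(2\sqrt{\log m})\rightarrow0$. Hence $\R\rightarrow\infty$ in probability, by (\ref{sig}) and (\ref{bh}). Let $\tau=\inf\{t:\hat\Lambda(t)\leq\alpha\R\}$. Then
\[
\V(\tau+)\leq\V\leq\V(\tau),\qquad\hat\Lambda(\tau+)\leq\alpha\R\leq\hat\Lambda(\tau),
\]
and $\tau\leq2\sqrt{\log m}$ with probability tending to one. By (\ref{log}) and (\ref{lbar}), the relative jumps of $\Lambda$ and $\bar\Lambda$ in this range tend to zero, and $\bar\Lambda/\Lambda$ is bounded. Lemma \ref{le4} gives $\alpha\R/\bar\Lambda(\tau)\rightarrow1$ and $\V/\Lambda(\tau)\rightarrow1$ in probability. So
\[
FDP_B=\alpha\Lambda(\tau)/\bar\Lambda(\tau)+o_\pr(1).
\]
Part (i) now follows from (\ref{lbar}). In part (ii), Theorem \ref{th1} gives $\R=O_\pr(m_1)$. Thus $\log\bar\Lambda(\tau)=o_\pr(\log m)$ and $\tau^2/(2\log m)\rightarrow1$. So $\tau^6/n^2\rightarrow8c^3$ in probability, and (\ref{lbar}) gives the limit.

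For (iii), note that a cubic has at most three roots. By (C2), (C3) and compactness, $\inf_{\cF}v_F>0$. Choose $t_n$ with $t_n/n^{1/3}\rightarrow\infty$ and $t_n^2=o(\min(n,\log m))$. Theorems \ref{th2}(ii) and \ref{th3} give $\Lambda(t)\leq o(1)\bar\Lambda(t)$ uniformly in $t\geq t_n$. Also $\bar\Lambda(t_n)=m^{1-o(1)}$, while $\R=O_\pr(m^\eta)$. By (\ref{chain}), with probability tending to one either $\R=0$ or $\hat t\geq t_n$. A second use of (\ref{chain}) gives $\V\leq o(1)\R+O_\pr(1)$. With (\ref{few}), this proves (iii). \qed

\subsection{Proof of Theorem \ref{th4}}

Let $h=2c_2(n/\log m)^{1/6}\rightarrow\infty$ and $p=h^{-6}$. Take $m_1=n$ variables with law $N(1,1)$. Let each null variable $X$ equal $h$ with probability $p$, and each of $\pm1-ph/(1-p)$ with probability $(1-p)/2$. The listed conditions hold. For large $n$, truncation replaces $h$ by $0$ and leaves the other two values unchanged. Call the truncated variable $X'$.

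The skewness of $X$ is $(1+o(1))h^{-3}$, and that of $X'$ is $O(h^{-5})$. After standardization, both have fourth moments tending to one and bounded fifth absolute moments. For such laws, the remainder in (\ref{kexp}) is
\[
u^2\{P(\theta,\lambda)\ep Y^4-k_0^2/2\}+O(u^3)
\]
with a fixed polynomial $P$. Take $t=\sqrt{\log m}$, so that $u\asymp h^{-3}$. Let $F$ be the standardized law of $-X$, and let $F'$ be that of $X'$ or of $-X'$. Their functions $k$ and $k'$ satisfy
\[
k-k'=-uh^{-3}(\theta^3/6-\theta\lambda/2)+o(u^2).
\]
Lemma \ref{le1} gives $J(k)=J(k')-uh^{-3}/3+o(u^2)$. By Lemma \ref{le2},
\[
G_F(t)/G_{F'}(t)\geq c\exp\{c(\log m)^2/n\}\rightarrow\infty .
\]
The laws $F'$ have uniformly bounded support and $t=O(n^{1/3})$. So $\bar G_{F'}(t)=O(G_{F'}(t))$ by Theorem \ref{th3}.

Let $\hat\Lambda$ now be computed from the truncated data. Then $\ep\hat\Lambda(t)\leq n+o(m_0G_F(t))$, while $\ep\V(t)=m_0G_F(t)=m^{1/2+o(1)}$. Hence $\hat\Lambda(t)/\V(t)\rightarrow0$ and $n/\V(t)\rightarrow0$ in probability. By (\ref{bh}), with probability tending to one $FDP_{RB}\geq\V(t)/(\V(t)+n)$, and this ratio tends to one in probability. \qed

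\end{document}
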